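# Optimal Convergence of Kernel Density Estimators after Correction of the Density on a Small Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator of order $r$ has mean square error $O(n^{-2r/(2r+1)})$ where the density has $r$ bounded derivatives. Karunamuni and Mehra (1991) obtained this rate under conditions on finite differences. We determine how rough the density can be prescribed to be, off a set of small measure, if the rate is to hold almost everywhere. For each $r$ we construct one continuous kernel of order $r$ and one bandwidth sequence $h_n\sim n^{-1/(2r+1)}$ with the following property. Every density with Hölder exponent $s>r/(2r+1)$ can be changed, by an arbitrarily small amount on a set of arbitrarily small measure, so that the rate holds at almost every point where the density is positive. For $s\le r/(2r+1)$, no sequence of estimators of any kind has this property. As a consequence, a kernel estimator can attain the rate almost everywhere for a continuous density that has an approximate derivative at almost no point of its support.

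*Key words and phrases:* Kernel density estimation, bias, mean square error, correction theorems, Kashin representations, lower bounds.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on the real line. By a kernel of order $r\ge1$ we mean a function $K_0$, vanishing off $(0,1)$, with $\int K_0=1$, $\int t^jK_0(t)dt=0$ for $1\le j<r$, and $\int t^rK_0(t)dt\ne0$. We consider the estimator

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad K(t)=\tfrac12\{K_0(t)+K_0(-t)\}. \tag{1.1}$$

If $f$ has $r$ bounded derivatives near $x$, the bias is $O(h^r)$, and a bandwidth $h=h_n$ of order $n^{-1/(2r+1)}$ gives

$$E_f[\hat f_n(x)-f(x)]^2=O(n^{-2r/(2r+1)}). \tag{1.2}$$

See Parzen (1962) for the rate and Farrell (1972) for its optimality.

Karunamuni and Mehra (1991) pointed out that most continuous functions are nowhere differentiable, and sought to prove (1.2) without differentiability. Their conditions allow a corner at $x$. They still force a bounded $r$-th derivative on an interval on each side of $x$ (Remark 2.3 below). Integrated errors for densities with corners or jumps were studied by van Eeden (1985) and Cline and Hart (1991); see also Hjort and Ushakov (2026).

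Known converse results suggest that one cannot go much further. For $L_p$ risks, the rate of a kernel estimator characterizes the Besov smoothness of $f$ (Kerkyacharian and Picard (1993)). Difference quotients that are bounded at each point of a set force differentiability almost everywhere on that set (Marcinkiewicz and Zygmund (1936)). Densities such as the following would thus seem far out of reach.

*Example 1.1.* Let $g(x)=\sum_{i\ge1}2^{2-i}\operatorname{dist}(2^ix,\mathbb Z)$ on $[0,1]$, and $g=0$ elsewhere. This Takagi density is Example 1.2 of Karunamuni and Mehra, restricted to $[0,1]$. It is Hölder continuous of every order $s<1$.

*Example 1.2.* Let $g(x)$ be proportional to $x(1-x)e^{W(x)}$ on $[0,1]$, where $W$ is a Brownian path. Almost surely $g$ is Hölder continuous of every order $s<1/2$.

We shall show that, for a suitable fixed kernel and bandwidth sequence, (1.2) holds almost everywhere for densities that *coincide* with these outside a set of arbitrarily small measure. Every Hölder density of order $s>r/(2r+1)$ can be treated in this way on the set where it is positive. We also prove that this condition on $s$ cannot be weakened, even if arbitrary estimators are allowed.

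The formulation comes from Fourier analysis. Menshov (1942) proved that a continuous function can be changed on a set of small measure so that its Fourier series converges uniformly. Katznelson (1975) proved that absolute convergence cannot always be obtained in this way; Olevskii (1985) surveys the subject. We know of no earlier theorem of this kind for rates of density estimation.

Section 2 states the results and Section 3 proves them. Section 4 returns to the examples.

## 2. Main results

Write $|E|$ for Lebesgue measure and $[g]_s=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^s$. For $0<s<1$, let $\mathcal D_s$ be the class of densities with $[g]_s<\infty$. These densities are bounded, so the classes decrease as $s$ increases. A uniformly continuous density $f$ is an *$\epsilon$-correction* of $g$ if

$$|\{f\ne g\}|<\epsilon\qquad\text{and}\qquad |f-g|\le\epsilon g\ \text{ everywhere.}$$

Bandwidths will be taken from the set

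$$\mathcal H=\{p_j^{-1/2}:j\ge1\},\qquad p_j=\text{the least prime}\ge e^{\sqrt j}.$$

By the prime number theorem, $p_{j+1}/p_j\to1$. Hence every bandwidth sequence tending to zero is asymptotically equivalent to one in $\mathcal H$.

**THEOREM 2.1.** *For each $r\ge1$ there is a continuous kernel $K_0$ of order $r$ with the following property. Let $r/(2r+1)<s<1$, $g\in\mathcal D_s$ and $0<\epsilon<1$. Then $g$ has an $\epsilon$-correction $f$ such that:*

(i) *For almost every $x$ with $g(x)>0$,*

$$E_f\hat f_n(x)-f(x)=O(h^r)\qquad(h\to0,\ h\in\mathcal H). \tag{2.1}$$

*At these points (1.2) holds whenever $h_n\in\mathcal H$ and $h_n\sim cn^{-1/(2r+1)}$ for some $c>0$.*

(ii) *At every point of $\{g>0\}$ outside a set of measure less than $\epsilon$, we have $f(x)=g(x)$ and the bias in (2.1) is $o(h^r)$.*

(iii) *The function $f-g$ has a finite approximate derivative almost everywhere.*

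*Moreover, $K_0$ can be chosen arbitrarily close, in the supremum norm, to any given kernel of order $r$ belonging to $C^\infty(\mathbb R)$.*

In the next theorem, an estimator is any Borel function $T_n(x)=T_n(x;X_1,\dots,X_n)$.

**THEOREM 2.2.** *Let $0<s<1$ and let $\{T_n\}$ be any sequence of estimators. There is a compactly supported $g\in\mathcal D_s$, positive on $[0,1]$, such that for every bounded density $f$ with bounded support,*

$$\limsup_{n\to\infty}\,n^{2s}E_f[T_n(x)-g(x)]^2=\infty\quad\text{for almost every }x\in[0,1]. \tag{2.2}$$

No relation between $f$ and $g$ is assumed in (2.2). In particular, $f$ may be chosen with full knowledge of $g$ and of the estimators. Together the theorems give the exact threshold.

**COROLLARY 2.1.** *For $r\ge1$ and $0<s<1$ the following are equivalent.*

(a) *$s>r/(2r+1)$.*

(b) *There is a sequence of estimators (1.1), with a continuous kernel of order $r$, such that for every $g\in\mathcal D_s$ and $0<\epsilon<1$, some $\epsilon$-correction $f$ of $g$ satisfies (1.2) almost everywhere on $\{g>0\}$.*

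(c) *Some sequence of estimators, not necessarily of kernel type, has the property in* (b).

**COROLLARY 2.2.** *With the kernel and bandwidths of Theorem 2.1, there is a continuous density $f$ with support $[0,1]$ that satisfies (1.2) almost everywhere and has a finite approximate derivative at almost no point of $[0,1]$.*

*Remark 2.1.* The kernel and the bandwidths do not depend on $s$, $g$ or $\epsilon$. The constants in (2.1) and (1.2) depend on $f$ and $x$. Nothing is asserted for bandwidths outside $\mathcal H$. At the points in (ii) the squared bias is negligible, so $nh_nE_f[\hat f_n(x)-f(x)]^2\to f(x)\int K^2$.

*Remark 2.2.* The minimax rate over a Hölder ball of order $s$ is $n^{-2s/(2s+1)}$. Theorem 2.1 does not conflict with this, since the sample comes from $f$ and not from $g$. Observations falling in $\{f\ne g\}$ carry information about the values of $f$ elsewhere, and the kernel is built to recover it. For the same reason, the usual minimax bounds do not imply Theorem 2.2.

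*Remark 2.3.* Let $\Delta_\eta f(x)=[f(x+\eta)-f(x)]/\eta$. Condition (2.5) of Karunamuni and Mehra implies, for some $a>0$ and along a sequence $\eta\downarrow0$, that $|\Delta^r_\eta f(x+k\eta)|\le C$ for $0\le k\eta\le a$. If $\varphi$ is smooth with support in $(x,x+a)$, summation by parts gives

$$\Big|\int f\varphi^{(r)}\Big|=\lim\Big|\eta\sum_k\varphi(x+k\eta)\Delta_\eta^rf(x+k\eta)\Big|\le C\int|\varphi|.$$

Thus $f$ has a bounded weak $r$-th derivative on $(x,x+a)$. Their condition (2.7) gives the same conclusion to the left of $x$. The density of Corollary 2.2 therefore violates both conditions at every point of $(0,1)$.

## 3. Proofs of theorems

We write $k_h(t)=h^{-1}k(t/h)$, so that $E_f\hat f_n=K_h*f$, and we put $e(t)=e^{2\pi it}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Fix an even $C^\infty$ density $\rho$ supported in $[-1,1]$.

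Our main tool is a version, for even convolution filters on $\mathbb Z$, of what is known as a Kashin representation. The truncation argument in its proof is due to Lyubarskii and Vershynin (2010). The entropy estimate uses Maurey's method as in Rudelson and Vershynin (2008). Related estimates for random convolutions are in Krahmer, Mendelson and Rauhut (2014).

We use Dudley's inequality in the following form (Vershynin (2018), Section 8.1). Let $Y_t=\sum_\nu\varepsilon_\nu y_\nu(t)$, with independent symmetric signs $\varepsilon_\nu$. Suppose that $y(t_0)=0$ for some $t_0$ and that $\|y(t)-y(t')\|_2\le d(t,t')$ for a metric $d$ with covering numbers $\mathcal N(u)$. Then $E\sup_t|Y_t|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.

**LEMMA 3.1.** *There is an integer $N_0$ such that the following holds for all integers $N\ge N_0$, with $L=\log N$ and $M=\lceil L^3\rceil$. There are even sequences $d_1,\dots,d_M$, equal to $\pm1$ for $1\le|\nu|\le N$ and to $0$ otherwise, such that every bounded real sequence $y$ on $\mathbb Z$ can be written as*

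$$y=\sum_{a=1}^Md_a*w_a,\qquad \|w_a\|_\infty\le CL^{11}N^{-1/2}\|y\|_\infty .$$

PROOF. Choose $d_a(\nu)$, $1\le\nu\le N$, as independent symmetric signs. Write $\hat z(\omega)=\sum_\nu z(\nu)e(\nu\omega)$. Let $S=\lfloor NL^{-22}\rfloor$, and let $U$ be the set of real sequences $z$ supported in $\{1,\dots,N\}$ with $\|z\|_2\le1$ and $\|z\|_1\le\sqrt S$. We claim that, with probability tending to one,

$$\max_a\|\hat d_a\|_\infty\le C\sqrt{NL},\qquad \min_\omega\sum_a\hat d_a(\omega)^2\ge cNL^3, \tag{3.1}$$

$$|\langle d_a*z,d_{a'}*z'\rangle|\le NL^{-2}\qquad(a\ne a';\ z,z'\in U). \tag{3.2}$$

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $N$ is at most twice its maximum modulus over $CN$ equally spaced points. Hoeffding's inequality then gives the first part of (3.1).

For fixed $\omega$, the variance $v=4\sum_{\nu=1}^N\cos^2(2\pi\nu\omega)$ of $\hat d_a(\omega)$ is at least $cN$, because $\cos^2t+\cos^22t\ge7/16$. The fourth moment is at most $3v^2$, so the Paley–Zygmund inequality gives $P(\hat d_a(\omega)^2\ge v/2)\ge1/12$. This event therefore occurs for at least $M/24$ indices $a$, except with probability $e^{-M/288}$. Apply this at the points $j/N^3$. Since the derivative of $\hat d_a^2$ is at most $CN^3$ in modulus, the second part of (3.1) follows.

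For (3.2), let $\mathcal N(u)$ be the covering numbers of $U$ in the norm $\|\hat z\|_\infty$. Each $z\in U$ is the mean of a random sequence whose values are $0$ or $\pm\sqrt S$ times a coordinate vector. By the inequalities of Bernstein and Hoeffding, the average of $m$ independent copies has expected distance at most $C\sqrt{SL/m}$ from $z$. There are at most $(2N+1)^m$ such averages. Combining this with the usual volume bound for an $\ell_1$ ball, we get

$$\log\mathcal N(u)\le C\min\{SL^2u^{-2},\,N\log(3\sqrt S/u)\},\qquad 0<u\le\sqrt S.$$

Also $\mathcal N(u)=1$ for $u>\sqrt S$. Splitting the integral at $u=1/N$ gives $\int\sqrt{\log\mathcal N(u)}\,du\le C\sqrt SL^2$.

Condition on a $d_{a'}$ with $\|\hat d_{a'}\|_\infty\le C\sqrt{NL}$. The inner product in (3.2) equals $\langle d_a,\check z*d_{a'}*z'\rangle$, where $\check z(\nu)=z(-\nu)$. It is a linear form in the signs of $d_a$. By Parseval's identity, its coefficient vectors at $(z,z')$ and $(z_1,z_1')$ are at Euclidean distance at most

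$$C\sqrt{NL}\,\big(\|\hat z-\hat z_1\|_\infty+\|\hat z'-\hat z_1'\|_\infty\big).$$

Dudley's inequality bounds its expected supremum by $C\sqrt{NS}L^{5/2}\le CNL^{-17/2}$. By Markov's inequality and a union bound over the pairs $(a,a')$, (3.2) fails with probability at most $o(1)+CM^2L^{-13/2}=o(1)$.

Now fix filters satisfying (3.1) and (3.2), and put $Qw=\sum_ad_a*w_a$. Suppose that $z=(z_1,\dots,z_M)$ has at most $S$ nonzero entries. If all the $z_a$ are supported in one block of $N$ consecutive integers, then

$$\|Qz\|_2^2\le(CNL+MNL^{-2})\|z\|_2^2\le CNL\|z\|_2^2. \tag{3.3}$$

The final bound holds without the restriction on supports. Indeed, one splits $z$ into blocks, and each integer meets the images of at most three blocks.

By (3.1), $QQ^*$ is a Fourier multiplier lying between $cNL^3$ and $B=CNL^4$. Given a finitely supported $y$, put $w=B^{-1}Q^*y$. Then

$$\|y-Qw\|_2\le(1-c/L)\|y\|_2,\qquad\|w\|_2\le B^{-1/2}\|y\|_2.$$

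Form $w'$ by deleting the $S$ entries of $w$ of largest modulus. By (3.3), $\|Q(w-w')\|_2\le CL^{-3/2}\|y\|_2$. For large $N$, and with a smaller $c$, we obtain

$$\|w'\|_\infty\le(BS)^{-1/2}\|y\|_2,\qquad\|y-Qw'\|_2\le q\|y\|_2,\qquad q=1-c/L.$$

The supports of $w'$ and $y-Qw'$ lie within distance $N$ and $2N$, respectively, of the support of $y$.

Finally, let $y$ be bounded. Partition $\mathbb Z$ into blocks $I$ of length $N$. Apply the last step to $y1_I$, and then repeatedly to the remainders. The coefficients produced at step $i\ge0$ are supported within $(2i+1)N$ of $I$ and are bounded by $q^i(N/(BS))^{1/2}\|y\|_\infty$. At that step, each integer receives contributions from at most $4i+3$ blocks. The sum $w$ of all the coefficients thus converges absolutely at each point and satisfies $Qw=y$. Moreover,

$$\|w\|_\infty\le\Big(\frac N{BS}\Big)^{1/2}\sum_{i\ge0}(4i+3)q^i\,\|y\|_\infty\le CL^{11}N^{-1/2}\|y\|_\infty.\qquad\square$$

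For the rest of the proof of Theorem 2.1 we may assume $r/(2r+1)<s<1/2$. Put

$$\theta=s(2r+1)-r\in(0,\tfrac12),\qquad \ell=\ell(h)=\log(1/h).$$

The next lemma shows where the threshold comes from.

**LEMMA 3.2.** *For each sufficiently small $h$ there is a family $\{k_\alpha:\alpha\in\mathcal A(h)\}$ of at most $C\ell^4$ even $C^\infty$ functions, not depending on $s$, with the following properties. They are supported in $(-1,1)\setminus\{0\}$ and satisfy $\|k_\alpha^{(p)}\|_\infty\le C_ph^{-2rp}$ for $p\ge0$. If $\|b\|_\infty\le h^s$ and $[b]_s\le1$, there are $C^\infty$ functions $v_\alpha$ such that*

$$\|v_\alpha^{(p)}\|_\infty\le C_p\,h^\theta\ell^{11}h^{-(2r+1)p}\quad(p\ge0),\qquad\Big\|\sum_{\alpha\in\mathcal A(h)}(k_\alpha)_h*v_\alpha-b\Big\|_\infty\le Ch^{r+\theta}. \tag{3.4}$$

PROOF. Let $N$ run over the numbers $2^iN_0\le h^{-2r}$, $i\ge0$. The indices are the pairs $\alpha=(N,a)$ with $1\le a\le\lceil\log^3N\rceil$.

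The function $\tilde b(t)=b(ht)$ has supremum norm and Hölder seminorm at most $h^s$. Let $I_N$ denote linear interpolation on the grid $\mathbb Z/(2N)$. Put $b_{N_0}=I_{N_0}\tilde b$, and $b_N=I_N\tilde b-I_{N/2}\tilde b$ for $N>N_0$. Then $\|b_N\|_\infty\le Ch^sN^{-s}$, and $\sum_Nb_N$ differs from $\tilde b$ by at most $Ch^{s+2rs}=Ch^{r+\theta}$.

Apply Lemma 3.1 to $y(\nu)=b_N(\nu/(2N))$. With $\Pi$ the indicator of $[-\frac12,\frac12)$, set

$$k^\circ_{N,a}(t)=\sum_\nu d_a(\nu)\Pi(2Nt-\nu),\qquad v^\circ_{N,a}(t)=2N\sum_\nu w_a(\nu)\Pi(2Nt-\nu).$$

Since $\Pi*\Pi$ is the hat function of linear interpolation, $\sum_ak^\circ_{N,a}*v^\circ_{N,a}=b_N$. Further,

$$\|v^\circ_{N,a}\|_\infty\le C\ell^{11}h^sN^{1/2-s}\le C\ell^{11}h^{s-2r(1/2-s)}=C\ell^{11}h^\theta.$$

Let $\zeta=h^{2r}/8\le1/(8N)$, and define $k_\alpha=k_\alpha^\circ*\rho_\zeta$ and $v_\alpha(x)=(v^\circ_\alpha*\rho_\zeta)(x/h)$. The assertions about supports and derivatives follow at once. The sum in (3.4), evaluated at $x$, equals $(\sum_Nb_N)*\rho_\zeta*\rho_\zeta(x/h)$. This differs from $b(x)$ by at most $Ch^{r+\theta}+h^s(2\zeta)^s\le Ch^{r+\theta}$. □

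Taking $b=g-K_h*g$ in this lemma will cancel the bias at one bandwidth. We must also confine the perturbation to a small set and keep different bandwidths from interfering. For this we multiply $k_\alpha$ and $v_\alpha$ by rapidly oscillating functions, with a different frequency for each $\alpha$.

Fix a small $h_*$, and let $\mathcal A$ be the disjoint union of the sets $\mathcal A(h)$ with $h\in\mathcal H$, $h\le h_*$. For $\alpha\in\mathcal A(h)$ write $h_\alpha=h$, $\ell_\alpha=\ell(h)$ and $\delta_\alpha=\ell_\alpha^{-8}$. We may assume $h_\alpha\le\delta_\alpha\le1/8$. At most $4t^2$ elements of $\mathcal H$ have $\ell(h)\le t$. Therefore

$$\#\{\alpha:\ell_\alpha\le t\}\le Ct^6,\qquad\sum_\alpha\ell_\alpha\delta_\alpha\le C/\ell(h_*),\qquad\sum_\alpha h_\alpha^t<\infty\quad(t>0). \tag{3.5}$$

Put $A=2r+3$ and $D=3A+3$.

**LEMMA 3.3.** *If $h_*$ is small enough, there are numbers $\lambda_\alpha\in[h_\alpha^{-D},2h_\alpha^{-D}]$ with the following property. Let $\alpha,\beta\in\mathcal A$ and $H=\min(h_\alpha,h_\beta)$, and let $h\in\mathcal H$ satisfy $h\ge h_\beta^A$. Unless both $\alpha=\beta$ and $h=h_\beta$,*

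$$|m\lambda_\alpha-m'\lambda_\beta h/h_\beta|\ge H^{-A-1}\quad\text{for all integers }0<|m|,|m'|\le1/H. \tag{3.6}$$

PROOF. Choose the numbers one at a time, in order of nonincreasing $h_\alpha$. When $\lambda_\gamma$ is chosen, at most $C\ell_\gamma^8h_\gamma^{-2}$ of the inequalities (3.6) involve $\gamma$ and an earlier index. In each of them $H=h_\gamma$, and the coefficient of $\lambda_\gamma$ has modulus at least $h_\gamma^{A-1}$. Each therefore excludes an interval of length at most $2h_\gamma^{-2A}$. The total excluded length is less than $h_\gamma^{-D}$, so a choice is possible.

It remains to treat $\alpha=\beta$ and $h\ne h_\beta$. Here $H=h_\beta=p^{-1/2}$ and $h=q^{-1/2}$ for distinct primes $p,q$, with $\sqrt p,\sqrt q\le H^{-A}$. Since $m^2q-m'^2p$ is a nonzero integer,

$$\Big|m-m'\sqrt{p/q}\Big|\ge\frac1{\sqrt q\,(|m|\sqrt q+|m'|\sqrt p)}\ge\tfrac12H^{2A+1}.$$

Multiplication by $\lambda_\beta\ge H^{-3A-3}$ gives (3.6). □

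PROOF OF THEOREM 2.1.

*Step 1. The kernel.* Let $\sigma_\alpha(t)=\sum_{j\in\mathbb Z}\rho_{\delta_\alpha}(t-j)$ and $\psi_\alpha=\sigma_\alpha-1$. The Fourier coefficients of the even periodic function $\psi_\alpha$ satisfy

$$\hat\psi_\alpha(0)=0,\qquad|\hat\psi_\alpha(m)|\le\min\{1,C_p(\delta_\alpha|m|)^{-p}\},\qquad\sum_m|\hat\psi_\alpha(m)|\le C/\delta_\alpha. \tag{3.7}$$

On the circle, $\psi_\alpha*\psi_\alpha=\sigma_\alpha*\sigma_\alpha-1$. Hence

$$\sum_m\hat\psi_\alpha(m)^2e(mt)=-1\quad\text{if }\operatorname{dist}(t,\mathbb Z)>2\delta_\alpha. \tag{3.8}$$

Define

$$\kappa_\alpha(t)=\delta_\alpha^2k_\alpha(t)\psi_\alpha(\lambda_\alpha t),\qquad\kappa=\sum_{\alpha\in\mathcal A}\kappa_\alpha .$$

Since $\|\kappa_\alpha\|_\infty\le C\delta_\alpha$, (3.5) shows that $\kappa$ is continuous and that $\|\kappa\|_\infty\to0$ as $h_*\to0$. It is even, and it vanishes at $0$ and off $(-1,1)$.

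Choose $C^\infty$ functions $\pi_0,\dots,\pi_r$ supported in $(0,1)$ with $\int t^i\pi_j(t)dt=1_{\{i=j\}}$ for $0\le i,j\le r$. Let $K^*$ be any kernel of order $r$ in $C^\infty(\mathbb R)$, for example $\pi_0+\pi_r$. Set

$$K_0=K^*+2\kappa1_{(0,1)}-2\sum_{j=0}^r\pi_j\int_0^1t^j\kappa(t)dt.$$

This kernel is continuous, has the same moments up to order $r$ as $K^*$, and is uniformly close to $K^*$ when $h_*$ is small. Its symmetrization is $K=J+\kappa$, where $J$ is $C^\infty$ and supported in $[-1,1]$. The kernel is now fixed. Constants below may depend on it and on $s$ and $g$.

*Step 2. The correction.* For $h\in\mathcal H$, $h\le h_*$, the function $b=g-K_h*g$ satisfies $\|b\|_\infty\le Ch^s$ and $[b]_s\le C$. Lemma 3.2, applied to a constant multiple of $b$, gives functions $v_\alpha$, $\alpha\in\mathcal A(h)$, that satisfy (3.4) for this $b$.

Let $G(h)=\{x:|x|\le\ell(h),\ g(x)\ge1/\ell(h)\}$. Let $\chi_\alpha$ be the convolution of $\rho_{h_\alpha}$ with the indicator of the $2h_\alpha$-neighbourhood of $G(h_\alpha)$. With $P_\alpha=h_\alpha^{2r+2}$, put

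$$V_\alpha(x)=\chi_\alpha(x)v_\alpha(x)\sigma_\alpha(x/P_\alpha),\qquad u_\alpha(x)=-\delta_\alpha^{-2}V_\alpha(x)\psi_\alpha(\lambda_\alpha x/h_\alpha).$$

Since $\theta>0$ and $\delta_\alpha P_\alpha\ge h_\alpha^A$, we have

$$\|\delta_\alpha^{-2}V_\alpha^{(p)}\|_\infty\le C_ph_\alpha^{-Ap},\qquad\|u_\alpha\|_\infty\le Ch_\alpha^\theta\ell_\alpha^{43}. \tag{3.9}$$

Define

$$Z_\alpha=\{|x|\le\ell_\alpha+1:\ \operatorname{dist}(x/P_\alpha,\mathbb Z)\le2\delta_\alpha\ \text{ or }\ \operatorname{dist}(\lambda_\alpha x/h_\alpha,\mathbb Z)\le2\delta_\alpha\}.$$

Then $|Z_\alpha|\le C\ell_\alpha\delta_\alpha$. The supports of $\chi_\alpha$ and $\sigma_\alpha$ show that

$$u_\alpha=0\ \text{ on }[x-h_\alpha^A,\,x+h_\alpha^A]\quad\text{whenever }x\notin Z_\alpha. \tag{3.10}$$

Fix a $C^\infty$ density $\varphi$ supported in a compact interval $I_0\subset\{g>0\}$ with $|I_0|<\epsilon/2$. For a small $h_0\le h_*$, let $\mathcal A_0=\{\alpha:h_\alpha\le h_0\}$, and set

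$$u=\sum_{\alpha\in\mathcal A_0}u_\alpha,\qquad\mu=\int u,\qquad f=g+u-\mu\varphi.$$

If $h_0$ is small, then for $\alpha\in\mathcal A_0$ we have $g\ge1/\ell_\alpha-[g]_s(3h_\alpha)^s\ge1/(2\ell_\alpha)$ wherever $u_\alpha\ne0$. Hence $|u|\le\tau g$ and $|\mu|\le\tau$, where $\tau=\sum_{\mathcal A_0}2\ell_\alpha\|u_\alpha\|_\infty$. By (3.5) and (3.9), the series for $u$ converges uniformly and $\tau\to0$ as $h_0\to0$.

We can thus fix $h_0$ so that $|f-g|\le\epsilon g$ and the set $\Omega=I_0\cup\bigcup_{\mathcal A_0}Z_\alpha$ has measure less than $\epsilon$. The function $f$ is uniformly continuous, has integral one, and equals $g$ off $\Omega$. So $f$ is an $\epsilon$-correction of $g$.

*Step 3. The action of $K_h$ on one perturbation.* Let $\beta\in\mathcal A_0$, $h\in\mathcal H$ and $h\ge h_\beta^A$. We claim that for every $p$, with constants independent of $\beta$, $h$ and $x$,

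$$K_h*u_\beta(x)=\begin{cases}O(h_\beta^p)&\text{if }h\ne h_\beta,\\[2pt](k_\beta)_h*v_\beta(x)+O(h_\beta^p)&\text{if }h=h_\beta\text{ and }x\in G(h)\setminus Z_\beta.\end{cases} \tag{3.11}$$

For a smooth function $a$ supported in $[-1,1]$, integration by parts gives

$$\Big|\int a(t)e(\xi t)dt\Big|\le2\|a^{(p)}\|_\infty|\xi|^{-p}. \tag{3.12}$$

Let $\alpha\in\mathcal A$ and $H=\min(h_\alpha,h_\beta)$. Then

$$(\kappa_\alpha)_h*u_\beta(x)=-\int a(t)\,\psi_\alpha(\lambda_\alpha t)\,\psi_\beta\big(\lambda_\beta(x-ht)/h_\beta\big)\,dt, \tag{3.13}$$

where $a(t)=\delta_\alpha^2k_\alpha(t)\delta_\beta^{-2}V_\beta(x-ht)$. By Lemma 3.2 and (3.9), $\|a^{(p)}\|_\infty\le C_pH^{-Ap}$.

Suppose first that $(\alpha,h)\ne(\beta,h_\beta)$. Truncate the Fourier series of $\psi_\alpha$ and $\psi_\beta$ at frequency $1/H$. Since $\delta_\alpha,\delta_\beta\ge\ell(H)^{-8}$, (3.7) shows that the error is $O(H^p)$ for every $p$. At most $4H^{-2}$ terms remain, and each is $O(H^p)$ by (3.6) and (3.12). As $p$ is arbitrary, (3.13) is $O(H^p)$ for every $p$. These bounds may be summed over $\alpha$, because $H^{p+1}\le h_\alpha h_\beta^p$ and $\sum h_\alpha<\infty$.

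In $J_h*u_\beta(x)$, expand $\psi_\beta$ in its Fourier series. All frequencies in $t$ have modulus at least $\lambda_\beta h/h_\beta\ge h_\beta^{-A-1}$. By (3.7), (3.9) and (3.12), this term too is $O(h_\beta^p)$ for every $p$. This proves the first case of (3.11).

There remains the term (3.13) with $\alpha=\beta$ and $h=h_\beta$. Expand both copies of $\psi_\beta$. Terms with unequal indices have frequency at least $\lambda_\beta$ in modulus, and together they contribute $O(h^p)$. Terms with equal indices contribute

$$-\Big\{\sum_m\hat\psi_\beta(m)^2e(m\lambda_\beta x/h)\Big\}\int k_\beta(t)V_\beta(x-ht)dt.$$

For $x\in G(h)\setminus Z_\beta$, the sum in braces is $-1$ by (3.8), and $\chi_\beta(x-ht)=1$ for $|t|<1$. The expression thus equals

$$\int k_\beta(t)v_\beta(x-ht)\,\{1+\psi_\beta((x-ht)/P_\beta)\}\,dt.$$

The $p$-th derivative in $t$ of $k_\beta(t)v_\beta(x-ht)$ is $O(h^{-2rp})$. The frequencies coming from $\psi_\beta$ have modulus at least $h/P_\beta=h^{-2r-1}$. By (3.7) and (3.12), the integral is $(k_\beta)_h*v_\beta(x)+O(h^p)$ for every $p$. This proves (3.11).

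*Step 4. The bias.* Since $\sum|Z_\alpha|<\infty$, the set $F=F(x)=\{\alpha\in\mathcal A_0:x\in Z_\alpha\}$ is finite for almost every $x$. Fix such an $x$ with $g(x)>0$, and put

$$w_F=\sum_{\alpha\in F}u_\alpha-\mu\varphi.$$

This function is $C^\infty$ with compact support, and $f(x)=g(x)+w_F(x)$.

Let $h\in\mathcal H$ be so small that $h\le h_0$, $x\in G(h)$ and $\mathcal A(h)\cap F=\emptyset$. Consider $\beta\in\mathcal A_0\setminus F$. If $h<h_\beta^A$, then $K_h*u_\beta(x)=0$ by (3.10). Otherwise (3.11) applies, and with $p=A(r+1)+1$ its error term is at most $Ch^{r+1}h_\beta$. Summing over $\beta$ and using (3.4), we find

$$\sum_{\beta\in\mathcal A_0\setminus F}K_h*u_\beta(x)=\sum_{\beta\in\mathcal A(h)}(k_\beta)_h*v_\beta(x)+O(h^{r+1})=g(x)-K_h*g(x)+O(h^{r+\theta}).$$

Consequently

$$K_h*f(x)-f(x)=K_h*w_F(x)-w_F(x)+O(h^{r+\theta}). \tag{3.14}$$

Taylor's formula and the moment conditions on $K_0$ show that the right side is $O(h^r)$. Since $\operatorname{Var}\hat f_n(x)\le(nh)^{-1}\|f\|_\infty\int K^2$, assertion (i) follows.

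If $x\notin\Omega$, then $F$ is empty and $w_F$ vanishes near $x$, so (3.14) gives (ii).

Finally, for each finite $F$ we have $f-g=w_F$ on the measurable set $\{x:F(x)=F\}$. These countably many sets cover almost all of the line. Lebesgue's density theorem now gives (iii). □

PROOF OF THEOREM 2.2. We compare the number of possible targets with the information in the sample, in the spirit of Yang and Barron (1999).

Let $g_0$ be a compactly supported Lipschitz density equal to $1/2$ on $[0,1]$. Let $\phi(t)=\sqrt2\sin(2\pi t)1_{[0,1]}(t)$, so that $|\phi|\ge1$ on half of $[0,1]$. With independent symmetric signs $\xi_{k\nu}$, set

$$g(x)=g_0(x)+a\sum_{k\ge0}2^{-ks}\sum_{\nu=0}^{2^k-1}\xi_{k\nu}\,\phi(2^kx-\nu).$$

Choose $a>0$ so small that always $g\ge1/4$ on $[0,1]$. Then $g$ is a density. It belongs to $\mathcal D_s$, because $\sum_k2^{-ks}\min(1,2^kt)\le Ct^s$.

Fix a dyadic interval $I\subset[0,1]$ and an integer $R\ge1$. Let $k=k_n$ be the largest integer with

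$$Rn^{-2s}\le a^22^{-2ks}/64. \tag{3.15}$$

For large $n$, the interval $I$ consists of $m=2^k|I|\ge cn$ dyadic cells of length $2^{-k}$. Let $\mathcal E_n(g)$ be the set of samples for which

$$|\{x\in I:|T_n(x)-g(x)|\ge a2^{-ks}\}|\le|I|/16. \tag{3.16}$$

Fix a sample, and fix all signs except those of level $k$. Call a cell good if $|T_n-g|<a2^{-ks}$ on more than three quarters of it. Whether a cell is good now depends only on its own sign. The two values of that sign give functions differing by at least $2a2^{-ks}$ on half of the cell, so at most one value makes the cell good.

On the other hand, (3.16) requires at least $3m/4$ good cells. By Hoeffding's inequality, the probability over the signs that the given sample lies in $\mathcal E_n(g)$ is at most $e^{-m/8}\le e^{-2\gamma n}$. Here $\gamma=\gamma(I,R)>0$ does not depend on the sample.

Let $\Phi$ be the countable family of step densities with finitely many steps, rational endpoints and rational values. For $\varphi\in\Phi$, Fubini's theorem gives $E_\xi P_\varphi(\mathcal E_n(g))\le e^{-2\gamma n}$ for large $n$. By Markov's inequality and the Borel–Cantelli lemma, almost every choice of signs satisfies

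$$P_\varphi(\mathcal E_n(g))\le e^{-\gamma n}\quad\text{for all large }n, \tag{3.17}$$

for each of the countably many triples $(I,R,\varphi)$. Fix such a $g$.

Let $f$ be a bounded density supported in $[-B,B]$, where $B$ is an integer. For rational $t\in(0,1)$, choose $\varphi_1\in\Phi$ supported in this interval with $\|f-\varphi_1\|_2\le t$. Put $\varphi=(1-t)\varphi_1+t(2B)^{-1}1_{[-B,B]}\in\Phi$. Then

$$\int_{-B}^B\frac{f^2}\varphi=1+\int_{-B}^B\frac{(f-\varphi)^2}\varphi\le1+\frac{2B}t\,Ct^2.$$

Given $I$ and $R$, we can choose $t$ so that this is at most $e^{\gamma/2}$. The Cauchy–Schwarz inequality and (3.17) yield

$$P_f(\mathcal E_n(g))^2\le P_\varphi(\mathcal E_n(g))\Big(\int_{-B}^B f^2/\varphi\Big)^n\longrightarrow0\quad\text{for every }I\text{ and }R. \tag{3.18}$$

Suppose now that (2.2) fails for this $f$. Then for some $R$ the set

$$E=\{x\in[0,1]:E_f[T_n(x)-g(x)]^2\le Rn^{-2s}\text{ for all }n\ge R\}$$

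has positive measure. Choose a dyadic interval $I\subset[0,1]$ with $|I\setminus E|\le|I|/64$. By (3.15) and Chebyshev's inequality, the left side of (3.16) has $P_f$-expectation at most $|I|/32$ for $n\ge R$. Markov's inequality gives $P_f(\mathcal E_n(g))\ge1/2$, which contradicts (3.18). □

PROOF OF COROLLARY 2.1. Theorem 2.1 shows that (a) implies (b), and (b) plainly implies (c). Suppose $s\le r/(2r+1)$, and take the density $g$ that Theorem 2.2 associates with a given sequence of estimators. Every $\frac12$-correction $f$ of $g$ is bounded, has bounded support, and equals $g$ on a subset of $[0,1]$ of measure greater than $\frac12$. By (2.2), the rate (1.2) fails at almost every point of that subset. Thus (c) fails. □

PROOF OF COROLLARY 2.2. The density $g$ of Example 1.1 is positive on $[0,1]$ except at $0$, $\frac12$ and $1$. Let $f$ be a correction given by Theorem 2.1. Then $f$ has support $[0,1]$, and (1.2) holds almost everywhere, trivially so outside $[0,1]$. By (iii), it suffices to show that $g$ has no finite approximate derivative in $(0,1)$.

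Put $\Gamma(t)=4\sum_{i\ge0}2^{-i}\operatorname{dist}(2^it,\mathbb Z)$. For $k\ge1$ and $0\le j<2^k$, the function $2^kg(2^{-k}(j+t))-\Gamma(t)$ is affine on $0\le t\le1$. Suppose $g$ had a finite approximate derivative at $x$. Taking the dyadic intervals that contain $x$, we would find that $\Gamma$ is a limit in measure of affine functions on $[0,1]$, and hence affine. But $\Gamma(0)=\Gamma(1)=0<\Gamma(\frac12)$. □

## 4. Concluding remarks

Theorem 2.1 concerns what a rate of convergence can imply about a density. Its kernel oscillates on arbitrarily fine scales and is not proposed for practical use. We close with the two examples.

*Example 1.1 (continued).* For even $r$, "almost everywhere" cannot be replaced by "everywhere" for the corrected Takagi density, even on a subinterval of $[0,1]$. This follows from the classical saturation argument. If (2.1) held at every point of an interval, Baire's theorem would give a subinterval on which $|K_h*f-f|\le Ch^r$ for all $h\in\mathcal H$. For smooth $\varphi$ supported there,

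$$\Big|\frac1{r!}\int t^rK(t)dt\int f\varphi^{(r)}\Big|=\lim_{h\to0,\,h\in\mathcal H}h^{-r}\Big|\int\varphi\,(K_h*f-f)\Big|\le C\int|\varphi|.$$

For even $r$ the moment on the left is nonzero. So $f$ would have a bounded weak $r$-th derivative on that subinterval, contrary to Corollary 2.2.

*Example 1.2 (continued).* The thresholds $r/(2r+1)$ are $1/3,\,2/5,\,3/7,\dots$, and they increase to $1/2$. Hence Theorem 2.1 applies almost surely to the Brownian density for every $r$. Given any $\delta>0$, a sufficiently high order gives a kernel, and a correction of this density, with mean square error $O(n^{-1+\delta})$ almost everywhere. The same holds, on $\{g>0\}$, for every $g\in\mathcal D_{1/2}$. By Theorem 2.2, it fails for the class $\mathcal D_s$ whenever $s<1/2$, whatever estimators are used.

## References

Cline, D. B. H. and Hart, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives, *Statistics*, **22**, 69–84.

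Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point, *Ann. Math. Statist.*, **43**, 170–180.

Hjort, N. L. and Ushakov, N. G. (2026). Upper bounds for the I-MSE and max-MSE of kernel density estimators, arXiv:2602.20815.

Karunamuni, R. J. and Mehra, K. L. (1991). Optimal convergence properties of kernel density estimators without differentiability conditions, *Ann. Inst. Statist. Math.*, **43**, 327–346.

Katznelson, Y. (1975). On a theorem of Menchoff, *Proc. Amer. Math. Soc.*, **53**, 396–398.

Kerkyacharian, G. and Picard, D. (1993). Density estimation by kernel and wavelets methods: optimality of Besov spaces, *Statist. Probab. Lett.*, **18**, 327–336.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.*, **67**, 1877–1904.

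Lyubarskii, Yu. and Vershynin, R. (2010). Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory*, **56**, 3491–3501.

Marcinkiewicz, J. and Zygmund, A. (1936). On the differentiability of functions and summability of trigonometrical series, *Fund. Math.*, **26**, 1–43.

Menshov, D. E. (1942). Sur la convergence uniforme des séries de Fourier, *Mat. Sbornik*, **11**, 67–96.

Olevskii, A. M. (1985). Modifications of functions and Fourier series, *Russian Math. Surveys*, **40**(3), 181–224.

Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33**, 1065–1076.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.*, **61**, 1025–1045.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, 461–472.

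Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press, Cambridge.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, 1564–1599.
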